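\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\pbDef}[3]{%
\begin{center}
\fbox{\begin{minipage}{0.94\columnwidth}
#1\\[5pt]
\begin{tabular}{l p{0.75\columnwidth}}
Input: & #2\\
Question: & #3
\end{tabular}
\end{minipage}}
\end{center}}

\begin{document}

\title{Strong NP-Hardness of Discrete CEEI\\ Directly from 3-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz proved that, for indivisible objects and additive utilities, computing a
competitive equilibrium with equal incomes (CEEI) is strongly NP-hard. We give
a proof that consists of one short reduction from 3-SAT and uses no other
result. It needs neither \textsc{3-Partition} nor exact cover, on which the
earlier proofs rest. A padded version of the reduction gives strong
NP-hardness for the more demanding notion CEEI-FRAC.
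\end{abstract}

\maketitle

\section{Introduction}

A competitive equilibrium with equal incomes (CEEI) divides objects by means
of a market. Every agent has one unit of money, and the objects are priced and
handed out so that nobody can afford a bundle that she prefers to her
own~\cite{Moulin}. With indivisible objects such an equilibrium need not
exist, and Bouveret and Lema{\^\i}tre~\cite{BL} asked how hard it is to tell
whether it does when utilities are additive.

Aziz~\cite[Theorem~2]{Aziz} showed that the problem is strongly NP-hard. His
proof combines a characterization of CEEI for identical
utilities~\cite[Proposition~12]{BL} with the strong NP-hardness of
\textsc{3-Partition}. The textbook proof of the latter takes three reductions
from 3-SAT, passing through \textsc{3-Dimensional Matching} and
\textsc{4-Partition}~\cite{GJ}. The simplest earlier proof that we know is due
to Br{\^a}nzei, Hosseini and Miltersen~\cite[Theorem~8]{BHM}. They reduce from
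\textsc{Exact Cover by 3-Sets} with utilities in $\{0,1/3,1\}$, which also
gives strong hardness. This avoids the arithmetic, but it inherits the
reduction from 3-SAT to \textsc{3-Dimensional Matching}, with its
truth-setting, clause-testing and garbage-collection gadgets~\cite{GJ}. In
both proofs the equilibrium leaves no object to spare, so both start from a
problem in which everything has to fit exactly.

We observe that no exact fit is needed. An agent in a discrete CEEI may hold
objects that are worthless to her, so leftover objects can all be priced low
and given to one agent. This lets us start from 3-SAT itself. The resulting
reduction is about as long as the last step of either earlier proof, and it is
the only step. We also use it to reprove Aziz's strong NP-hardness result for
CEEI-FRAC. Our instances do not have identical utilities, so we do not recover
that additional feature of his reduction.

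The parts of the construction have precedents. The closest is the reduction
in~\cite{BHM}, from which we take the idea that an agent who misses out on a
scarce valuable object must be compensated with all of her small objects.
Related gadgets on graphs were used by Lee~\cite{Lee} for Nash welfare and by
Misra and Sethia~\cite[Theorem~3]{MS} for envy-freeness. Our passage from an
assignment to a solution is essentially the envy argument of~\cite{BHM,MS}.
Choosing one literal occurrence per clause, no two of them complementary, is
Karp's encoding of satisfiability as a clique problem~\cite{Karp}. What we add
is the treatment of leftover objects, which allows these parts to be joined
into a direct proof for CEEI.

\section{Preliminaries}

We use the model and the terminology of~\cite{Aziz}. An instance has a set $N$
of $n$ agents, a set $O$ of objects, and a utility $u_i(o)\geq 0$ for each
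$i\in N$ and $o\in O$. Every agent has positive utility for some object, and
every object has positive utility for some agent. A \emph{bundle} is a subset
$B\subseteq O$, and $u_i(B)=\sum_{o\in B}u_i(o)$. A \emph{discrete assignment}
is a partition $x=(x_i)_{i\in N}$ of $O$ into bundles, one for each agent.

Given prices $p(o)\geq 0$, a bundle $B$ is \emph{affordable} if
$\sum_{o\in B}p(o)\leq 1$. A discrete assignment $x$ is \emph{CEEI-DISC} if
there are prices at which every $x_i$ is affordable and maximizes $u_i$ among
the affordable bundles. It is \emph{CEEI-FRAC} if there are prices at which
every $x_i$ is affordable and maximizes $u_i$ among the affordable fractional
bundles $y\in[0,1]^O$, with utility and cost extended linearly. Thus CEEI-FRAC
implies CEEI-DISC.

A problem is \emph{strongly NP-hard} if it is NP-hard on instances whose
utilities are integers bounded by a polynomial in $|N|+|O|$. To \emph{compute}
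an assignment of a given kind is to output one or to report that none exists.

\section{CEEI-DISC}

\begin{theorem}\label{th:disc}
For additive utilities, it is strongly NP-hard to decide whether a discrete
CEEI-DISC assignment exists, and hence to compute one.
\end{theorem}

\begin{proof}
The source problem is 3-SAT, which is NP-complete~\cite{Cook,Karp}.
\pbDef{\textsc{3-SAT}}
{A nonempty set of clauses, each with three occurrences of literals
(repetitions allowed).}
{Does some truth assignment satisfy all the clauses?}
After adding the clause $z\vee z\vee\neg z$ for each variable $z$, we may
assume that every literal occurs.

The agents are the occurrences of literals, three per clause. The objects are
two \emph{prizes} for each clause and one \emph{token} for each pair of agents
with complementary literals. The tokens \emph{of} agent $i$ are those whose
pair contains $i$. Let $d_i$ be their number, so that $1\leq d_i<n$. Agent $i$
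values
\begin{center}
each of her tokens at $1$, \qquad each prize of her clause at $d_i$,
\end{center}
and all other objects at $0$. The instance is built in polynomial time, and
its utilities are integers below $n$.

\emph{Suppose that a discrete CEEI-DISC assignment exists.} From each clause
choose an agent $i$ who holds neither of its two prizes. She can afford the
bundle in which one of these prizes lies, so her own bundle is worth at least
$d_i$ to her. Hence she holds all her tokens. No token has two holders, so no
two chosen literals are complementary. Making them all true satisfies the
formula.

\emph{Suppose that the formula is satisfied by some truth assignment.} From
each clause choose an agent whose literal is true, and give the two prizes of
the clause to its other two agents, one each. No two chosen agents have a
token in common, so we can give each of them all her tokens. Give the leftover
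tokens to any one chosen agent. Every agent $i$ now has utility $d_i$. Price
each prize at $1$ and each token at $1/t$, where $t$ is the number of tokens.
The affordable bundles are then exactly the single prizes and the sets of
tokens. Every agent holds such a bundle, and no such bundle is worth more than
$d_i$ to agent $i$. So the assignment is CEEI-DISC.
\end{proof}

The theorem remains true if, as in~\cite{BHM}, every agent is required to
spend her whole budget. For this, price each token held by agent $i$ at
$1/|x_i|$. Every agent then pays exactly $1$, and an affordable bundle is
still a single prize or a set of tokens.

Starting from a restricted form of 3-SAT makes the utilities constant.

\begin{corollary}
Deciding whether a discrete CEEI-DISC assignment exists is NP-hard even if all
utilities lie in $\{0,1,2\}$ and each agent has positive utility for only four
objects.
\end{corollary}

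\begin{proof}
3-SAT remains NP-complete when every literal occurs exactly twice~\cite{BKS}.
For such a formula no clauses need to be added, and $d_i=2$ for every agent
$i$.
\end{proof}

\section{CEEI-FRAC}

In a CEEI-FRAC assignment the leftover tokens have to go to agents who value
them. Supplying such agents gives the hardness part
of~\cite[Theorem~5]{Aziz}. This section is not needed for
Theorem~\ref{th:disc}.

\begin{theorem}\label{th:frac}
For additive utilities, it is strongly NP-hard to decide whether a discrete
CEEI-FRAC assignment exists.
\end{theorem}

\begin{proof}
Take the instance in the proof of Theorem~\ref{th:disc}. Let $c$ be the number
of clauses and let $d=\max_i d_i$. For each agent $i$, create $d-d_i$ further
tokens of $i$ alone, which she values at $1$, and let her value each prize of
her clause at $d$. Add fewer than $d$ tokens that are tokens of no agent, so
that the total number $t$ of tokens is a multiple of $d$. Each of the $3c$
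agents has $d$ tokens and each token is a token of at most two agents, so
$t\geq 3cd/2>cd$. Add $t/d-c\geq 1$ new agents, the \emph{collectors}, who
value every token at $1$. All utilities not specified are $0$. The instance
has polynomial size, and its utilities are integers at most $d<3c$.

A discrete CEEI-FRAC assignment is CEEI-DISC. If one exists, the first
direction of the proof of Theorem~\ref{th:disc}, with $d$ in place of $d_i$,
shows that the formula is satisfiable.

Conversely, given a satisfying truth assignment, hand out the prizes and the
tokens of the $c$ chosen agents as before. Divide the remaining $t-cd$ tokens
among the collectors, $d$ to each. Price each prize at $1$ and each token at
$1/d$. Every agent pays $1$ and has utility $d$. Since $u_i(o)\leq d\,p(o)$
for every agent $i$ and object $o$, no affordable fractional bundle is worth
more than $d$ to anyone. So the assignment is CEEI-FRAC.
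\end{proof}

\end{document}
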